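# ADAPTIVE *L*-ESTIMATION WITH NONNEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

The optimal weight function for averaging regression quantiles takes negative values unless the error density is log-concave. We ask whether an adaptive estimator needs negative weights, assuming finite Fisher information. With a fixed number $d$ of slopes and a regular design, it does not. For $d\to\infty$ and trimming proportion $\alpha_n\to0$, we find the least limiting squared error of equivariant averages with nonnegative data-dependent weights, and attain it adaptively. If the density is not log-concave, efficiency is possible exactly when $\lim\log(1/\alpha_n)/d\ge1$; with light trimming the threshold is $d=\log n$. This is proved for Gaussian designs, and for fixed designs of low leverage under a positivity and tail condition on the density. In both cases $n\alpha_n$ must be sufficiently large relative to $d$ and $\log n$.

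*Key words and phrases.* Regression quantiles, adaptive estimation, negative weights, convex hull, phase transition.

## 1. Introduction

Sacks (1975) showed that a linear combination of order statistics can estimate a center of symmetry efficiently without knowledge of the underlying distribution. Bickel (1982) established that the slopes $\gamma\in\mathbf R^d$ of the linear model

$$y_i=\beta_0+x_i'\gamma+u_i,\qquad i=1,\dots,n,\tag{1.1}$$

with i.i.d. errors from $F$, can be estimated adaptively without symmetry. Portnoy and Koenker (1989) achieved this with an $L$-estimator,

$$\int_{\alpha_n}^{1-\alpha_n}\hat\gamma(t)\hat J_n(t)\,dt,\qquad\int_{\alpha_n}^{1-\alpha_n}\hat J_n(t)\,dt=1,\tag{1.2}$$

where $\hat\gamma(t)$ is the slope of the $t$th regression quantile of Koenker and Bassett (1978). Their $\hat J_n$ estimates a multiple of $\psi'(F^{-1}(t))$, where $\psi=-f'/f$. This function is negative somewhere for their Cauchy, lognormal and bimodal examples. Thus (1.2) need not be an average in the ordinary sense: it can make a contrast negative although every regression quantile entering it makes the contrast positive.

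Forbidding negative weights is known to cost efficiency when the weights approximate a nonrandom optimum. Bradic, Fan and Wang (2011) compared signed and nonnegative weights in composite quantile regression. The sharpest result is that of Feng, Kao, Xu and Samworth (2024), who found the least variance factor, $1/I_+$, of a convex $M$-estimator and attained it adaptively. Minimizing the usual variance formula for (1.2) over fixed nonnegative weights is the same variational problem.

We show that this bound need not apply to data-dependent weights, and determine what replaces it. For fixed $d$, nonnegative weights lose nothing. For $d\to\infty$, under Conditions F and X below, the least limiting squared error per coordinate of an equivariant estimator with nonnegative weights is

$$V=\frac{\bar\lambda}{I}+\frac{1-\bar\lambda}{I_+},\qquad\bar\lambda=\min(\lambda,1),\qquad\lambda=\lim\frac{\log(1/\alpha_n)}{d},\tag{1.3}$$

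where $I$ is the Fisher information. It is as though $\log(1/\alpha_n)$ slopes could be estimated efficiently, and the rest only at the convex bound.

The logarithm comes from the convex hull of a random walk. Eldan (2014) and Tikhomirov and Youssef (2017) showed that this hull absorbs the origin after a number of steps roughly exponential in the dimension; the latter authors used Gordon's escape theorem. Kabluchko, Vysotsky and Zaporozhets (2017) found exact absorption probabilities for walks and bridges, and located the transition. Here we need distances to a hull whose points are rescaled by the unknown density, and a link between those distances and estimation error.

Section 2 contains the main theorems. Section 3 supplies the pilot estimator they require, and Section 4 gives examples. The representation of regression quantiles used throughout is proved in the Appendix.

Let $Q_n=n^{-1}\sum(x_i-\bar x)(x_i-\bar x)'$, and measure error by $|v|_n^2=(n/d)\,v'Q_nv$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. Put $\ell=\log n$. Constants $C$ may depend on $F$.

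**CONDITION F.** $F$ has an absolutely continuous density $f$, and $I=\int\psi^2\,dF<\infty$.

Put $\psi_0=\psi\circ F^{-1}$ and $h(t)=-\int_0^t\psi_0$. Then $f=h\circ F$, $h(0)=h(1)=0$, and $h>0$ almost everywhere. By the Cauchy–Schwarz inequality,

$$|h(s)-h(t)|\le\sqrt{I|s-t|},\qquad h(t)=o(\sqrt t)\quad\text{as }t\to0.\tag{1.4}$$

Let $I_+$ be the squared norm of the projection of $\psi_0$ on the nondecreasing functions. Then $0<I_+\le I$, with equality exactly when $f$ is log-concave [Feng et al. (2024), Theorem 2].

For growing dimension we assume:

**CONDITION X.** $d\to\infty$, $\alpha_n\to0$, the limit $\lambda\in[0,\infty]$ exists, and one of the following holds.

(X1) The $x_i$ are i.i.d. nonsingular Gaussian vectors, independent of the errors, and $n\alpha_n/(d\ell^8)\to\infty$.

(X2) The $x_i$ are nonrandom and $\log(n\alpha_n)/\log(K\ell)\to\infty$, where $K^2=1+\max_i(x_i-\bar x)'Q_n^{-1}(x_i-\bar x)$. Moreover, $h>0$ on $(0,1)$ and $t(1-t)|h'(t)|/h(t)$ is essentially bounded.

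The last requirement is the tail condition of Csörgő and Révész (1978). Under (X1) nothing beyond Condition F is asked of the errors. There one may take $\alpha_n=d\ell^9/n$ whenever this tends to zero, and then $\lambda=\lim(\log n)/d$.

The regression quantile $(\hat\beta_0(t),\hat\gamma(t))$ minimizes $\sum\rho_t(y_i-b-x_i'g)$, where $\rho_t(u)=u\{t-1(u<0)\}$. We use the left-continuous step version, with ties between breakpoints resolved lexicographically. The possible values of (1.2) with $\hat J_n\ge0$ then form the polytope

$$H_n=\operatorname{conv}\{\hat\gamma(t):\alpha_n<t<1-\alpha_n\}.$$

A *nonnegative $L$-estimator* is therefore an estimator with values in $H_n$. An estimator is *equivariant* if adding $b+x_i'g$ to each $y_i$ adds $g$ to it. This holds for (1.2) whenever the weights are unaffected by such a change.

## 2. The nonnegative estimators

Given a pilot estimator $T_n$, let $T_n^+$ be the point of $H_n$ nearest to it in $|\cdot|_n$. Its weights solve a quadratic program. By Carathéodory's theorem they need involve only $d+1$ regression quantiles.

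**THEOREM 2.1.** *Assume Condition F. Let $d$ be fixed and $\alpha_n\to0$. Let the design be nonrandom, with $Q_n\to Q$ positive definite and $\max_i|x_i-\bar x|=o(\sqrt n)$. Then, for every $M$,*

$$P\{H_n\text{ contains every }v\text{ with }|v-\gamma|_n\le M\}\to1.\tag{2.1}$$

*Hence $P\{T_n^+=T_n\}\to1$ for every $\sqrt n$-consistent $T_n$, and $T_n^+$ is adaptive whenever $T_n$ is.*

For growing $d$ we require an equivariant pilot such that

$$\Big|T_n-\gamma-(nIQ_n)^{-1}\sum(x_i-\bar x)\psi(u_i)\Big|_n\to_p0.\tag{2.2}$$

Section 3 constructs one, not depending on $F$, under Conditions F and X.

**THEOREM 2.2.** *Assume Conditions F and X, and let $V$ be given by (1.3).*

(i) *Every equivariant nonnegative $L$-estimator $S_n$ satisfies $|S_n-\gamma|_n^2\ge V-o_p(1)$.*

(ii) *If $T_n$ is equivariant and satisfies (2.2), then $T_n^+$ is equivariant and $|T_n^+-\gamma|_n^2\to_pV$.*

(iii) *$\min_{v\in H_n}|v-\gamma|_n^2\to_p(1-\bar\lambda)/I_+$. If $\lambda>1$, then (2.1) holds.*

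Without the sign restriction, the best limit for equivariant estimators is $1/I$ (Lemma 2.5). So nonnegative weights permit efficiency if and only if $f$ is log-concave or $\lambda\ge1$. By (iii), when $\lambda=0$ the bound $1/I_+$ holds even for weights chosen with knowledge of $\gamma$.

The proofs follow five lemmas, all of which assume Conditions F and X. After an affine change we may suppose that $\beta_0=0$ and $\gamma=0$, that the $x_i$ are standard normal under (X1), and that $\bar x=0$ and $Q_n=\mathrm{Id}$ under (X2). A star will denote multiplication by $\sqrt{n/d}$. Since $d/n\to0$, $Q_n-\mathrm{Id}\to_p0$ in operator norm, so $|v|_n=(1+o_p(1))|v^*|$ uniformly in $v$.

Write $u_i=F^{-1}(U_i)$ with $U_i$ uniform, and define

$$e_t(s)=t-1(s\le t),\qquad\sigma(t)=\|e_t\|=\sqrt{t(1-t)},\qquad Z\phi=(nd)^{-1/2}\sum x_i\phi(U_i).$$

Then $\langle e_t,\psi_0\rangle=h(t)$, and $\langle e_s,e_t\rangle=s(1-t)\ge0$ for $s\le t$.

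Theorem A.1 provides a $d$-dimensional Brownian motion $W$, random numbers $\kappa(t)>0$ and constants $\varepsilon_n=o(\ell^{-1/2})$ with the following property. Put $\Gamma\phi=d^{-1/2}\int\phi\,dW$. With probability tending to 1, for all $t\in(\alpha_n,1-\alpha_n)$,

$$|\kappa(t)\hat\gamma^*(t)-Ze_t|+|Ze_t-\Gamma e_t|+|\kappa(t)-h(t)|\le\varepsilon_n\sigma(t).\tag{2.3}$$

For fixed $\chi\in L^2$ of mean zero, $E|Z\chi|^2=E|\Gamma\chi|^2=\|\chi\|^2$ and $|\Gamma\chi|\to_p\|\chi\|$. Approximation by step functions therefore gives $|Z\chi-\Gamma\chi|\to_p0$. In particular, (2.2) is equivalent to each of

$$T_n^*=Z\psi_0/I+o_p(1),\qquad T_n^*=\Gamma\psi_0/I+o_p(1).\tag{2.4}$$

For a finitely supported measure $\mu\ge0$, put

$$\phi_\mu=\int e_t\,d\mu(t),\qquad A(\mu)=\int\kappa\hat\gamma^*\,d\mu,\qquad B(\mu)=\int\kappa\,d\mu.$$

Let $\mathcal C(a)$ be the cone of $\phi_\mu$ with $\mu$ supported in $(a,1-a)$. Since $\kappa>0$, the set $H_n^*$ consists of the ratios $A(\mu)/B(\mu)$ for nonzero $\mu$ on $(\alpha_n,1-\alpha_n)$.

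**LEMMA 2.1.** *If $0<a\le1/4$ and $\mu$ is supported in $(a,1-a)$, then*

$$\int\sigma\,d\mu\le C\sqrt{\log(1/a)}\,\|\phi_\mu\|.\tag{2.5}$$

*Consequently there are constants $\eta_n\to0$ such that, with probability tending to 1, for all $\mu$ on $(\alpha_n,1-\alpha_n)$,*

$$|A(\mu)-\Gamma\phi_\mu|+|B(\mu)-\langle\phi_\mu,\psi_0\rangle|\le\eta_n\|\phi_\mu\|.\tag{2.6}$$

PROOF. Divide $(a,1-a)$ into $k\le C\log(1/a)$ intervals $D_j$, on each of which $t/(1-t)$ varies by a factor of at most 4. Within an interval, $\langle e_s,e_t\rangle\ge\sigma(s)\sigma(t)/2$. All other inner products are nonnegative, so

$$\|\phi_\mu\|^2\ge\frac12\sum_j\Big(\int_{D_j}\sigma\,d\mu\Big)^2\ge\frac1{2k}\Big(\int\sigma\,d\mu\Big)^2.$$

To obtain (2.6), integrate (2.3) and use $\log(1/\alpha_n)\le\ell$. □

Let $\tau=\max(2\alpha_n,1/d)$. Define the central cone $\mathcal B=\mathcal C(\tau)$, and let the tail cone $\mathcal T$ be generated by the $e_t$ with $t\in(\alpha_n,\tau]\cup[1-\tau,1-\alpha_n)$. Each $\phi\in\mathcal C(\alpha_n)$ is a sum $\phi_{\mathcal B}+\phi_{\mathcal T}$ with $\langle\phi_{\mathcal B},\phi_{\mathcal T}\rangle\ge0$. Neither summand is therefore longer than $\phi$.

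A unit vector in $\mathcal T$ has mean zero and is constant on $(\tau,1-\tau)$, so that constant is $O(\sqrt\tau)$. Applying the Cauchy–Schwarz inequality on the two remaining intervals gives, for fixed $\chi\in L^2$,

$$\sup\{|\langle\phi,\chi\rangle|:\phi\in\mathcal T,\ \|\phi\|\le1\}\to0.\tag{2.7}$$

Let $\xi(\phi)$ be the integral of $\phi$ against a scalar Brownian motion. For a cone $\mathcal K$, put $w(\mathcal K)=\sup\{\xi(\phi):\phi\in\mathcal K,\|\phi\|\le1\}$.

**LEMMA 2.2.** *In probability, $w(\mathcal B)/\sqrt d\to0$, while $w(\mathcal C(\alpha_n))/\sqrt d$ and $w(\mathcal T)/\sqrt d$ tend to $\sqrt\lambda$.*

PROOF. Each $w(\mathcal K)$ has variance at most 1, by the Gaussian Poincaré inequality. Also $w(\mathcal T)\le w(\mathcal C(\alpha_n))\le w(\mathcal T)+w(\mathcal B)$ and $\log(1/\tau)\le\log d$. It thus suffices to show that $Ew(\mathcal C(a))\sim\sqrt L$ as $a\to0$, where $L=\log(1/a)$.

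The cone $\mathcal M_N$ generated by the $e_{j/N}$ is isometric to $\{v_1\le\dots\le v_N,\ \sum v_j=0\}$. Its statistical dimension is $Ew(\mathcal M_N)^2=\sum_{j=2}^N1/j$ [see Amelunxen, Lotz, McCoy and Tropp (2014)]. Hence $Ew(\mathcal M_N)\sim\sqrt{\log N}$. Taking $N=\lceil1/a\rceil-1$ gives the lower bound.

For the upper bound take $N=\lceil L^3/a\rceil$, and obtain $\mu'$ from $\mu$ by rounding each level $t$ down to a multiple $t'$ of $1/N$. If $\|\phi_\mu\|\le1$, the mass of $\mu$ is at most $C\sqrt{L/a}$ by (2.5). Moreover,

$$\|e_t-e_{t'}\|\le N^{-1/2},\qquad E\sup_t|\xi(e_t-e_{t'})|\le C\sqrt{(\log N)/N}.$$

Therefore $Ew(\mathcal C(a))\le(1+C/L)Ew(\mathcal M_N)+CL^{-1/2}$. □

We next recall the comparison theorem of Gordon (1985, 1988). Let $\zeta\in\mathbf R^d$ and $\nu\in\mathbf R$ be standard normal, independent of $W$ and $\xi$, and compare

$$c'\Gamma v+d^{-1/2}\nu|c|\,\|v\|\qquad\text{with}\qquad Y(c,v)=d^{-1/2}\{\|v\|c'\zeta+|c|\xi(v)\}.$$

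The covariances differ by $d^{-1}(|c||\tilde c|-c'\tilde c)(\|v\|\|\tilde v\|-\langle v,\tilde v\rangle)$. This is nonnegative, and vanishes if $c=\tilde c$ or $v=\tilde v$. Gordon's theorem then says that the inf–sup of the first process is stochastically at least that of the second, whichever variable carries the infimum. For nonrandom, uniformly bounded index sets and a constant $r$, it follows that

$$\inf\sup Y\ge r-o_p(1)\quad\text{implies}\quad\inf\sup c'\Gamma v\ge r-o_p(1).\tag{2.8}$$

Our sets of $v$ are bounded subsets of translates of $\mathcal C(\alpha_n)$. They are totally bounded and the processes are uniformly continuous on them, so the theorem extends from finite sets. Using (2.8) in both directions, through convex duality, follows Thrampoulidis, Oymak and Hassibi (2015).

**LEMMA 2.3.** *For fixed $\chi\in L^2$, let*

$$\Delta(\chi)=\inf\{\|\phi-\chi\|^2:\phi\in\mathcal C(0),\ \langle\phi,\psi_0\rangle=1\}.$$

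*Then $\operatorname{dist}^2(\Gamma\chi,H_n^*)\to_p(1-\bar\lambda)\Delta(\chi)$.*

PROOF. Write $\Delta=\Delta(\chi)$. We use $|\zeta|/\sqrt d\to_p1$, the symmetry of $\xi$, and the identity

$$\inf_{s\ge0}\big\{\sqrt{r^2+s^2}-s\sqrt{\bar\lambda}\big\}=r\sqrt{1-\bar\lambda},\qquad r\ge0.\tag{2.9}$$

*Lower bound.* We may assume $\lambda<1$. Apply (2.8) with the infimum over unit vectors of $\mathcal C(\alpha_n)$ and the supremum over $|c|=1$. By Lemma 2.2,

$$|\Gamma\phi|\ge(1-\sqrt\lambda-o_p(1))\|\phi\|\quad\text{uniformly on }\mathcal C(\alpha_n).\tag{2.10}$$

Only points of $H_n^*$ within $\sqrt\Delta$ of $\Gamma\chi$ need be considered. Write such a point as $A(\mu)$ with $B(\mu)=1$. By (2.6) and (2.10) there is a constant $M$ such that, with probability tending to 1, all the corresponding $\phi_\mu$ lie in the nonrandom set

$$\mathcal K=\{\phi\in\mathcal C(\alpha_n):\|\phi\|\le M,\ |\langle\phi,\psi_0\rangle-1|\le M\eta_n\},$$

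and $|A(\mu)-\Gamma\phi_\mu|\le M\eta_n$.

For $\phi\in\mathcal K$ put $s=\|\phi_{\mathcal T}\|$. By (2.7), $\langle\phi_{\mathcal B},\psi_0\rangle\to1$ uniformly, so $\|\phi_{\mathcal B}-\chi\|^2\ge\Delta-o(1)$. Using (2.7) again, together with $\langle\phi_{\mathcal B},\phi_{\mathcal T}\rangle\ge0$ and Lemma 2.2, we get uniformly on $\mathcal K$

$$\|\phi-\chi\|^2\ge\Delta+s^2-o(1),\qquad d^{-1/2}\xi(\phi-\chi)\ge-s\sqrt\lambda-o_p(1).$$

By (2.9), $\inf_{\mathcal K}\sup_{|c|=1}Y(c,\phi-\chi)\ge\sqrt{(1-\lambda)\Delta}-o_p(1)$. By (2.8) the same bound holds for $\inf_{\mathcal K}|\Gamma\phi-\Gamma\chi|$, as required.

*Upper bound.* Fix $s>0$ and $\phi_1\in\mathcal C(0)$ with $\langle\phi_1,\psi_0\rangle=1$, and put $r=\|\phi_1-\chi\|$. The set

$$\mathcal V=\{\phi_1+\phi-\chi:\phi\in\mathcal T,\ \|\phi\|\le s\}$$

is convex, so

$$\inf_{v\in\mathcal V}|\Gamma v|=-\inf_{|c|\le1}\sup_{v\in\mathcal V}c'\Gamma v.$$

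Choose $v\in\mathcal V$ that nearly maximizes $\xi$. By (2.7) and Lemma 2.2, $\|v\|\le\sqrt{r^2+s^2}+o(1)$ and $d^{-1/2}\xi(v)\ge s\sqrt{\bar\lambda}-o_p(1)$. This bounds $\inf_c\sup_vY$ from below, and (2.8) gives

$$\inf_{v\in\mathcal V}|\Gamma v|\le\sqrt{r^2+s^2}-s\sqrt{\bar\lambda}+o_p(1).$$

For large $n$, each $\phi_1+\phi$ occurring here is a $\phi_\mu\in\mathcal C(\alpha_n)$. By (2.6) and (2.7), $B(\mu)=1+o_p(1)$ and $A(\mu)=\Gamma\phi_\mu+o_p(1)$ uniformly. At a near minimizer $\Gamma\phi_\mu=O_p(1)$, so the point $A(\mu)/B(\mu)$ of $H_n^*$ is within $o_p(1)$ of $\Gamma\phi_\mu$. Now minimize over $s$ by (2.9), and then over $\phi_1$. □

**LEMMA 2.4.** *If $\lambda>1$, then (2.1) holds.*

PROOF. Take the infimum over $|c|=1$ and the supremum over $\phi\in\mathcal T$ with $\|\phi\|\le1$. Then $\inf\sup Y\ge(w(\mathcal T)-|\zeta|)/\sqrt d$. By (2.8) there is $c_0>0$ such that, with probability tending to 1, every unit $c$ has such a $\phi_\mu$ with $c'\Gamma\phi_\mu\ge c_0$.

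By (2.6) and (2.7), $c'A(\mu)\ge c_0-\eta_n$ and $0<B(\mu)\le o(1)$ uniformly. The support function of $H_n^*$ therefore tends to infinity in probability, uniformly on the unit sphere. □

The last lemma converts distance from the pilot into estimation error. It is a form of the classical orthogonality between the score and invariant statistics, and needs no moments of the estimator.

**LEMMA 2.5.** *If $S_n$ and $T_n$ are equivariant and $T_n$ satisfies (2.2), then*

$$|S_n-\gamma|_n^2=1/I+(1+o_p(1))|S_n-T_n|_n^2+o_p(1).$$

PROOF. Let $X$ have rows $x_i'$, and put $D=(S_n-T_n)/|S_n-T_n|$, with $0/0=0$. Then $D$ is unchanged when $u$ is replaced by $u+Xg$. Given $\epsilon>0$, choose a bounded $\tilde\psi$ with bounded continuous derivative such that $\int\tilde\psi\,dF=0$ and $\int(\psi-\tilde\psi)^2dF\le\epsilon^2$. Put $\Lambda=\sum x_i\psi(u_i)$ and $\tilde\Lambda=\sum x_i\tilde\psi(u_i)$.

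Translation of $f$ is differentiable in $L^1$. Hence, for bounded measurable $\Phi$, the derivative of $E\{\Phi(u+Xg)\mid X\}$ in $g_j$ at zero is $E(\Phi\Lambda_j\mid X)$. Take $\Phi=D_j\,D'\tilde\Lambda$ and sum over $j$. Since the largest eigenvalue of $X'X$ has expectation $O(n)$,

$$E(D'\Lambda)(D'\tilde\Lambda)=E\sum(D'x_i)^2\tilde\psi'(u_i)\le C_\epsilon n.$$

Also $E|\Lambda|^2=ndI$ and $E|\Lambda-\tilde\Lambda|^2\le nd\epsilon^2$. Thus $E(D'\Lambda)^2\le C_\epsilon n+nd\epsilon\sqrt I$. As $d\to\infty$ and $\epsilon$ is arbitrary, $D'\Lambda=o_p(\sqrt{nd})$.

By (2.4), $D'T_n^*\to_p0$ and $|T_n^*|^2\to_p1/I$. Expanding $|T_n^*+(S_n^*-T_n^*)|^2$ completes the proof. □

PROOF OF THEOREM 2.2. The cone $\mathcal C(0)$ is dense in the nondecreasing functions of mean zero in $L^2$. Therefore $\sup\langle\phi,\psi_0\rangle/\|\phi\|=\sqrt{I_+}$ over this cone, and $\Delta(0)=1/I_+$. Lemmas 2.3 and 2.4 give (iii).

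If $\langle\phi,\psi_0\rangle=1$, then $\|\phi-\psi_0/I\|^2=\|\phi\|^2-1/I$. Hence $\Delta(\psi_0/I)=1/I_+-1/I$. Let $T_n$ be an equivariant pilot satisfying (2.2); one exists by Theorem 3.1. By (2.4) and Lemma 2.3,

$$\min_{v\in H_n}|v-T_n|_n^2\to_p(1-\bar\lambda)(1/I_+-1/I)=V-1/I.$$

The projection $T_n^+$ is equivariant because $T_n$ and $H_n$ are translated together. Lemma 2.5 now gives (i) and (ii). □

PROOF OF THEOREM 2.1. Fix $\epsilon>0$ and $R>0$. Choose $k$ so that independent standard normal vectors $\zeta_1,\dots,\zeta_k$ satisfy

$$\min_{|c|=1}\max_jc'\zeta_j>1\tag{2.11}$$

with probability exceeding $1-\epsilon$. By (1.4) there are levels $t_1>\dots>t_k$ with $0<h(t_j)<\sigma(t_j)/R$ and with the ratios $t_{j+1}/t_j$ as small as we please.

The density is continuous and positive at each $F^{-1}(t_j)$. By Theorem 4.2 of Koenker and Bassett (1978), the vectors

$$\sqrt n\,h(t_j)Q_n^{1/2}(\hat\gamma(t_j)-\gamma)/\sigma(t_j)$$

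converge jointly to standard normal vectors with cross-covariances $\langle e_{t_i},e_{t_j}\rangle\mathrm{Id}/\{\sigma(t_i)\sigma(t_j)\}$. These can be made arbitrarily small. Since (2.11) defines an open set, the displayed vectors satisfy it with probability exceeding $1-2\epsilon$ for large $n$. On that event the support function of $\sqrt nQ_n^{1/2}(H_n-\gamma)$ exceeds $R$ on the unit sphere. This proves (2.1). □

## 3. A suitable pilot estimator

The pilot may itself be an $L$-estimator with signed weights. We use a grid version of the optimal weights, as in Sacks (1975) and Zhao and Xiao (2014). A threshold removes the levels at which the density is small, so the responses need not be randomly perturbed.

Let $\hat q(t)=\hat\beta_0(t)+\bar x'\hat\gamma(t)$ be the empirical quantile function of Bassett and Koenker (1982). Put $m=\lfloor\min\{\ell^{1/18},1/(2\alpha_n)\}\rfloor$, $t_j=j/m$ and $b=m^{-6}$. With $g_0=g_m=0$, define for $0<j<m$

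$$\hat h_j=\frac{2b}{\hat q(t_j+b)-\hat q(t_j-b)},\qquad g_j=(\hat h_j-m^{-1/4})_+,\qquad c_j=m(2g_j-g_{j-1}-g_{j+1}),$$

and set

$$T_n=\sum c_j\hat h_j\hat\gamma(t_j)\Big/\sum c_j\hat h_j.\tag{3.1}$$

If this is undefined, take $T_n=\hat\gamma(1/2)$.

**THEOREM 3.1.** *Under Conditions F and X, the estimator (3.1) is equivariant and satisfies (2.2).*

PROOF. Differences of $\hat q$ are invariant, which gives equivariance. Note that $m\to\infty$, that $\varepsilon_n=o(m^{-9})$, and that all levels used lie in $(\alpha_n,1-\alpha_n)$.

Work on the event of Theorem A.1, where $|F(\hat q(t))-t|\le\varepsilon_n$. The mean value theorem and $f=h\circ F$ give $\hat h_j=h(s_j)\{1+O(\varepsilon_n/b)\}$ for some $s_j$ with $|s_j-t_j|\le b+\varepsilon_n$. By (1.4),

$$\max_j|\hat h_j-h(t_j)|\le Cm^{-3}.\tag{3.2}$$

Define $\bar c_j$ like $c_j$, with $h(t_j)$ in place of $\hat h_j$. Then $\sum|c_j-\bar c_j|\le C/m$. The nonrandom function $\phi_m=\sum\bar c_je_{t_j}$ is obtained by averaging $\psi_01(h>m^{-1/4})$ over the cells of the grid. Hence $\phi_m\to\psi_0$ in $L^2$, and $\sum|\bar c_j|\le2m\int|\phi_m|\le Cm$. The denominator of (3.1) is therefore $\langle\phi_m,\psi_0\rangle+O(1/m)$, which tends to $I$.

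If $c_j\ne0$, then $h(t_j)\ge m^{-1/4}-Cm^{-1/2}$ by (1.4) and (3.2). For these $j$, $\hat h_j/\kappa(t_j)=1+O(m^{-2})$. Since $\sup_t|\Gamma e_t|=O_p(1)$, (2.3) gives

$$\sum c_j\hat h_j\hat\gamma^*(t_j)=\Gamma\phi_m+O_p(1/m)=\Gamma\psi_0+o_p(1).$$

This proves (2.4). □

## 4. Examples and remarks

By Theorem 2.2, the best efficiency available to equivariant estimators with nonnegative weights is $\{\bar\lambda+(1-\bar\lambda)I/I_+\}^{-1}$. For Cauchy errors, $I_+/I\approx0.878$ [Feng et al. (2024)].

The loss can be much larger. Take an equal mixture of $k$ disjointly supported translates of a symmetric log-concave density with finite information. Then $h$ has $k$ equal humps. Its least concave majorant is flat except on the two outer half-humps, so $I_+=I/k$. These mixtures are covered under (X1). The Cauchy, lognormal and bimodal normal laws are covered under both designs.

TABLE 1. *Limiting efficiency of $T_n^+$, computed from (1.3)*

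| Errors | $\lambda=0$ | $0.25$ | $0.5$ | $0.75$ | $\ge1$ |
|---|---|---|---|---|---|
| Log-concave | 1 | 1 | 1 | 1 | 1 |
| Cauchy | 0.88 | 0.91 | 0.94 | 0.97 | 1 |
| Mixture, $k=2$ | 0.50 | 0.57 | 0.67 | 0.80 | 1 |
| Mixture, $k=5$ | 0.20 | 0.25 | 0.33 | 0.50 | 1 |

The proof shows how the convex bound is escaped. Finite information forces $\sigma(t)/h(t)\to\infty$ in the tails, so the tail regression quantiles are very inaccurate. A vanishing amount of weight, placed on those that happen to point the right way, moves the average by a full standard error. The tails offer about $\log(1/\alpha_n)$ effective directions, and this number must match $d$.

If $\lambda<1$ and $f$ is not log-concave, Lemmas 2.3 and 2.5 show that every efficient equivariant estimator lies outside $H_n$ with probability tending to 1. There is then a data-dependent contrast on which it exceeds every regression quantile in the trimmed range.

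The lower bounds concern trimmed weights. We have not proved that the most extreme regression quantiles, which Condition X excludes, cannot improve on them. The results are also asymptotic, and the constants in Section 3 were chosen for the proof rather than for use in small samples.

## APPENDIX

**A Bahadur representation with a random scale factor.** The usual representation divides by $h(t)$, which Condition F allows to vanish. For Gaussian designs we replace $h(t)$ by a positive random factor that is close to it in absolute error only. This suffices for (2.6). The standardization of Section 2 remains in force.

**THEOREM A.1.** *Assume Conditions F and X. On a suitably enlarged probability space there are $W$, $\kappa(t)>0$ and constants $\varepsilon_n=o(\ell^{-1/2})$ such that, with probability tending to 1, (2.3) and $|F(\hat q(t))-t|\le\varepsilon_n$ hold for all $t\in(\alpha_n,1-\alpha_n)$.*

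We treat $t\le1/2$; the other half is symmetric. In both cases we use the following consequence of the reflection principle and a union bound. With probability tending to 1,

$$|W(s)-W(t)|\le C\sqrt{d\ell(|s-t|+1/n)}\quad\text{for all }s,t\in[0,1].\tag{A.1}$$

PROOF UNDER (X1). Let $P_n$ and $P$ be the empirical and true laws of $(x,u)$. Put $\delta=d\ell/n$ and $\theta=(\ell\delta/\alpha_n)^{1/4}$. By (X1), $\ell\theta=o(\ell^{-1/2})$.

Intersections of at most three half-spaces of $\mathbf R^{d+1}$ have log shatter coefficient $O(d\ell)$ on $2n$ points. The relative deviation inequality of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] therefore gives, with probability tending to 1, for all such sets $A$,

$$|(P_n-P)A|\le C(\sqrt{\delta PA}+\delta).\tag{A.2}$$

Gaussian concentration and a union bound give, also with probability tending to 1, for all index sets $S$,

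$$\Big|\sum_{i\in S}x_i\Big|\le C\sqrt{|S|(d+|S|\ell)}.\tag{A.3}$$

Work on these events. For intersections of at most two half-spaces we claim that

$$|(P_n-P)(x1_A)|\le C\sqrt\ell\,(\sqrt{\delta PA}+\delta).\tag{A.4}$$

Indeed, for a unit vector $c$ and $s_0=\sqrt{2\ell}$,

$$(c'x)_+1_A=\int_0^{s_0}1(A\cap\{c'x>s\})\,ds+(c'x-s_0)_+1_A.$$

The integral is controlled by (A.2). The last term has $P$-mean at most $1/n$. By (A.2) it is nonzero for at most $Cd\ell$ observations, so by (A.3) its $P_n$-mean is at most $C\delta\sqrt\ell$. Repeating the argument with $-c$ proves (A.4). In particular, $|\bar x|\le C\sqrt{\ell\delta}$.

Let $(a,g)$ be the $t$th regression quantile. Almost surely it interpolates exactly $d+1$ observations, and $g\ne0$ because the $u_i$ are distinct. Put $A=\{u\le a+x'g\}$ and $A_0=\{u\le F^{-1}(t)\}$. By optimality, $nP_n\{(1,x')(1_A-t)\}$ is a combination of the interpolated rows $(1,x_i')$ with coefficients in $[0,1]$. Hence (A.3) gives

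$$|P_nA-t|+|P_n\{x(1_A-t)\}|\le C\delta.\tag{A.5}$$

Since $\delta/t\to0$ uniformly, (A.2) and (A.4) imply

$$|PA-t|+|P(x1_A)|\le C\sqrt{\ell\delta t}\le Ct\theta^2.$$

Let $z$ be standard normal. Put $G(z)=F(a+|g|z)$ and $\kappa(t)=E_zf(a+|g|z)>0$. Then $PA=E_zG$, and rotational symmetry and integration by parts give

$$P(x1_A)=(g/|g|)\,E_z\{zG(z)\}=\kappa(t)g.$$

Every bounded nondecreasing $G$ satisfies $E|G(z)-G(0)|\le CE\{zG(z)\}$. For $G=1(z>s)$ this is the bound on Mills' ratio, and the general case follows by integrating against $dG(s)$. Consequently

$$P(A\,\triangle\,A_0)=E_z|G(z)-t|\le Ct\theta^2.\tag{A.6}$$

Since $\kappa(t)=E_zh(G(z))$, (1.4) gives $|\kappa(t)-h(t)|\le C\theta\sqrt t$. Also $F(\hat q(t))=G(\bar x'g/|g|)$, and the argument lies in $[-1,1]$. Monotonicity of $G$ and (A.6) therefore give $|F(\hat q(t))-t|\le C\theta^2$.

Next, $\kappa(t)g=P\{x(1_A-1_{A_0})\}$. Apply (A.4) to $A\setminus A_0$ and $A_0\setminus A$, and use (A.5) and (A.6). This yields

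$$|\kappa(t)g-P_n\{x(t-1_{A_0})\}|\le C\theta\sqrt{\ell\delta t},$$

that is, $|\kappa(t)\hat\gamma^*(t)-Ze_t|\le C\ell\theta\sqrt t$.

Finally, arrange the $x_i$ in increasing order of $U_i$. They remain independent standard normal vectors, and can be written as $\sqrt n\{W(k/n)-W((k-1)/n)\}$. Then $Ze_t-\Gamma e_t=d^{-1/2}\{W(t)-W(P_nA_0)\}$. By (A.1) and (A.2) its norm is at most $C\sqrt\ell(\delta t)^{1/4}\le C\ell\theta\sqrt t$. Take $\varepsilon_n=C\ell\theta$. □

PROOF UNDER (X2). Take $\kappa=h$ and put $N=n\alpha_n$. Let $\omega$ denote nonrandom factors of size $N^{o(1)}$, free of $t$, which may change from line to line. Fixed powers of $K$, $\ell$ and $d\le K^2$ are of this kind.

Put $z_i=(1,x_i')'$, so that $\sum z_iz_i'=n\,\mathrm{Id}$, and define

$$M(w)=\sum z_i\{1(U_i\le z_i'w)-P(U_i\le z_i'w)\}.$$

With probability tending to 1,

$$|M(w)-M(\tilde w)|\le\omega\big(\sqrt{n|w-\tilde w|}+1\big)\quad\text{for all }|w|,|\tilde w|\le2.\tag{A.7}$$

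To see this, take a net of mesh $1/(nK)$, whose log cardinality is $O(d\ell)$. Each coordinate of an increment has variance at most $nK|w-\tilde w|$ and summands bounded by $K$. Bernstein's inequality gives (A.7) on the net. It also bounds $\#\{i:|U_i-z_i'w|\le1/n\}$ by $Cd\ell$ at all net points, which extends the bound off the net.

Let $w_t=(t,0')'$ and $v_0=-M(w_t)/n$. Since $M(0)=0$, we have $|v_0|\le\omega\sqrt{t/n}$. For $|v-v_0|\le\sqrt{t/n}$, put $b(v)=(F^{-1}(t),0')'+v/h(t)$.

The function $G(r)=F(F^{-1}(t)+r/h(t))$ satisfies $G'=h(G)/h(t)$ and $G(0)=t$. The tail condition gives $|h(s)/h(t)-1|\le C|s-t|/t$ for $|s-t|\le t/2$. Hence $G(r)=t+r+O(r^2/t)$ for $r=o(t)$, and so

$$F(z_i'b(v))=z_i'(w_t+v)+O(\omega/n).$$

By the first coordinate of (A.7), at most $\omega$ of the $U_i$ lie within this error of $z_i'(w_t+v)$. Every subgradient of the regression quantile criterion at $b(v)$ therefore equals

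$$M(w_t+v)+nv+O(\omega)=n(v-v_0)+O(\omega(nt)^{1/4}).$$

On a sphere about $v_0$ of suitable radius $\omega(nt)^{1/4}/n=o(\sqrt{t/n})$, these subgradients point strictly outward. By convexity all minimizers lie inside it. Thus

$$|h(t)\hat\gamma^*(t)-Ze_t|\le\omega N^{-1/4}\sqrt t,\qquad|F(\hat q(t))-t|\le\omega n^{-1/2}.$$

It remains to construct $W$. We use Yurinskii's coupling [Pollard (2002), Chapter 10]. A sum of independent centered vectors in $\mathbf R^D$, with third absolute moments summing to $\beta$, can be coupled within $3\eta$ of a Gaussian vector of the same covariance. The exceptional probability is at most $C\rho(1+|\log\rho|/D)$, where $\rho=\beta D/\eta^3$.

Choose $k\le\omega N^{1/100}$ levels $s_j$ from $\alpha_n$ to $1-\alpha_n$, with log odds spaced at most $N^{-1/100}$ apart. The vector $(\sqrt d\,Ze_{s_j}/\sigma(s_j))_j$ has dimension $D=dk$ and the covariance of $(\sqrt d\,\Gamma e_{s_j}/\sigma(s_j))_j$. Its summands have norm at most $\omega\sqrt{k/N}$, so $\beta\le\omega k^{3/2}N^{-1/2}$. With $\eta=N^{-1/8}$ we get $\rho\le\omega N^{-1/10}\to0$.

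Extend the coupled Gaussian vector to a Brownian motion $W$. Between grid points, (A.1) and (A.7) bound the oscillations of $\Gamma e_t$ and $Ze_t$ by $\omega N^{-1/200}\sigma(t)$. Take $\varepsilon_n=\omega N^{-1/200}$, which is $o(\ell^{-1/2})$. □
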